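\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cite}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cg}{\mathrm{cg}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sth}{S_{\mathrm{th}}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

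\title{Observational entropy, local equilibrium, and the macroscopic measurement: achievability and converse bounds for quantum spin lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observational entropy agrees with von Neumann entropy only on states that can be retrodicted exactly from the measurement, and all such states commute with each other. The local equilibrium states of an interacting quantum system in general do not. Here we show that this obstruction disappears in the hydrodynamic limit. For spins on a torus of side $L$, with finitely many commuting translation-invariant charges of finite range, we construct a single coarse-graining that works for every local equilibrium state whose profile is bounded in a fixed smoothness norm. Its observational entropy exceeds the von Neumann entropy by $O(L^{-1/11})$, in total rather than per site. The coarse-grained state then recovers the entire many-body state in trace distance, and the second law holds with vanishing error. No decay of correlations is assumed, so phase transitions are included. Conversely, if the charges do not commute, every coarse-graining leaves a gap bounded away from zero on some state of the family. Both results follow from finite-size bounds, which also give a volume-independent gap $O(k\ln 2k)$ for the Gibbs states of any $k$-dimensional linear family of finite-range Hamiltonians with bounded couplings.
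\end{abstract}

\section{Introduction}

When von Neumann introduced what is now called observational entropy~\cite{vN29,vN55}, he had in mind an observer who measures all macroscopic quantities at once. The corresponding operators do not commute, so he proposed replacing them by commuting approximations. This leaves two questions: which quantities deserve to be called macroscopic, and how much is lost in measuring them together. A long tradition answers the first by pointing to the slowly varying densities of conserved charges~\cite{vK,GH,Hal}.

The modern theory~\cite{SDA,SW,BSS} makes the second question precise. Any measurement $\C$ defines an observational entropy $S_\C(\rho)$ and a coarse-grained state $\rho_\cg$, obtained from the outcome statistics by Bayesian retrodiction. Buscemi, Schindler and \v{S}afr\'anek~\cite{BSS} proved the recovery inequality
\begin{equation}\label{eq:rec}
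S_\C(\rho)-S(\rho)\ge D(\rho\|\rho_\cg)\;,
\end{equation}
where $S$ is the von Neumann entropy and $D$ the relative entropy. We call the left-hand side the \emph{gap}. It also controls the second law, because unitary evolution can lower $S_\C$ by no more than the initial gap. Derivations of the second law therefore start from states of zero gap~\cite{SW}, known as \emph{macroscopic states}.

However, the macroscopic states of a given coarse-graining all commute with each other~\cite{NKWB,NWKB}. The natural initial states of thermodynamics are the local equilibrium states
\begin{equation}\label{eq:le}
\rho_f\propto\exp\Big[-\sum_{x,\alpha}f_\alpha(x/L)\,h^\alpha_x\Big]\;,
\end{equation}
where the $h^\alpha_x$ are the densities of energy and of other charges, and $f$ is a profile of inverse temperature and chemical potentials. For different profiles these states generally fail to commute, so no measurement makes them all macroscopic. It is also not enough for the gap to be small per site, since~\eqref{eq:rec} bounds the trace distance only when the total gap is small.

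Earlier results work at a much lower resolution. The local energy coarse-graining of~\cite{SDA} divides the system into cells and omits the interactions between them. Commuting approximations of macroscopic observables~\cite{Ogata}, microcanonical subspaces for non-commuting observables~\cite{DMN,YFOW}, and the recent second law of~\cite{CYHS} concern densities, and so tolerate errors $o(N)$ on $N$ sites. The theory of fluctuation operators~\cite{GVV} resolves finer scales, but only around one clustering state. Ref.~\cite{SSGWJ} takes a different route, and builds one Gibbs state into the definition as a prior. For a family of Gibbs states with $k$ parameters, the best general bound we know of comes from the mixture argument of universal coding (cf.~\cite{Hayashi}). Measuring the eigenbasis of a mixture of the family leaves a gap $O(k\ln N)$.

In this paper we show that the total gap can be made to vanish. Suppose that the charges $Q^\alpha=\sum_xh^\alpha_x$ are translation invariant, have finite range, and commute. Then one coarse-graining satisfies
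\begin{equation}\label{eq:intro}
D\big(\rho_f\,\big\|\,(\rho_f)_\cg\big)\le S_\C(\rho_f)-S(\rho_f)\le C L^{-1/11}
\end{equation}
for all profiles $f$ in a ball of a fixed smoothness norm. The radius of the ball, and hence the range of temperatures, is arbitrary. If the charges do not commute, no coarse-graining makes the gap vanish on the whole ball. In this setting, therefore, the variables whose local equilibrium states become macroscopic are exactly the densities of mutually conserved quantities.

The measurement has two steps. A weak joint measurement of Arthurs--Kelly type~\cite{AK} reads the long-wavelength modes of the densities. The reading selects an effective Hamiltonian, which is then measured sharply. A similar pattern is used in the universal compression of independent sources~\cite{BHL}. The difficulty here is to lose a vanishing amount of entropy even where susceptibilities diverge. To do so we add to the Hamiltonian a potential that confines the observables near the reading, in the spirit of generalized ensembles~\cite{Heth,Yoneta}, and we prove that the log-partition function stays strongly convex under a soft confinement. Without confinement, volume-independent strong convexity was recently established by Ji and Wang~\cite{JW}, improving on~\cite{AAKS}.

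Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:main} states the main result as Theorem~\ref{thm:main}. Its two halves follow from finite-size bounds that need no translation invariance: Theorem~\ref{thm:upper} in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:thermo} relates the resulting entropy to thermodynamic entropy on arbitrary states. The convexity estimate is proved in Appendix~\ref{app}.

\section{Definitions and notation}\label{sec:def}

Hilbert spaces have finite dimension $d$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\ntr=\Tr/d$. As in~\cite{BSS}, a \emph{coarse-graining} $\C=\{\A_i\}$ is a quantum instrument with finitely many outcomes. Its POVM elements are $\Pi_i=\A_i^\dag(\one)$. With probabilities $p_i=\Tr[\Pi_i\rho]$ and volumes $V_i=\Tr\Pi_i$, one sets
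\[
S_\C(\rho):=-\sum_ip_i\ln\frac{p_i}{V_i}\;,\qquad \rho_\cg:=\sum_i\frac{p_i}{V_i}\,\Pi_i\;.
\]
Inequality~\eqref{eq:rec} holds for all $\C$ and $\rho$~\cite[Theorem 3]{BSS}. For any real numbers $\ell(i)$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
S_\C(\rho)\le\sum_ip_i\,\ell(i)+\ln\sum_iV_i\,e^{-\ell(i)}\;.
\end{equation}

The lattice is a finite subset of $\mathbb Z^\nu$ or a discrete $\nu$-dimensional torus, with the maximum distance. Each of its $N$ sites carries $\mathbb C^q$. Fix a Hermitian basis of the $q\times q$ matrices that contains the identity and is orthonormal for the normalized trace. A \emph{string} $P$ is a tensor product of basis elements, not all equal to the identity. An operator has \emph{range} $r$ if it is of the form $W=\sum_Pw_PP$, where each $P$ has support of diameter at most $r$. We write $|W|_1$, $|W|_2$, $|W|_\infty$ for the $\ell^1$, $\ell^2$, $\ell^\infty$ norms of the coefficients. Thus $|W|_2^2=\ntr W^\dag W$.

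Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\nu,q,r$ and on a bound $b$ for the couplings, unless stated otherwise. A string of bounded diameter overlaps only boundedly many others. Hence, for $W,W'$ of range $r$, the commutator has range $2r$ and
\begin{equation}\label{eq:local}
\|W\|\le C|W|_1\;,\qquad |[W,W']|_1\le C|W|_2|W'|_2\;,\qquad |[W,W']|_2\le C|W|_\infty|W'|_2\;.
\end{equation}

The inverse temperature is absorbed into the Hamiltonian, so that $Z_H:=\Tr e^{-H}$ and $\rho_H:=e^{-H}/Z_H$. Let $H$ and $W$ be any Hermitian operators. Let $\varepsilon_i$ and $\rho_i$ be the eigenvalues of $H$ and $\rho_H$, let $\av\cdot$ be the expectation in $\rho_H$, and let $\bar W_{ij}$ be the matrix elements of $W-\av W$ in the eigenbasis. The \emph{Kubo--Mori measure} of $W$ is
\[
\mu:=\sum_{i,j}|\bar W_{ij}|^2\,\frac{\rho_i-\rho_j}{\ln\rho_i-\ln\rho_j}\,\delta_{\varepsilon_i-\varepsilon_j}\;,
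\]
where the fraction is read as $\rho_i$ when $\rho_i=\rho_j$. Evaluation in the eigenbasis gives the standard identities
\begin{equation}\label{eq:KM}
\int d\mu=\partial_t^2\ln Z_{H+tW}\big|_{t=0}\;,\quad
\int\tfrac\omega2\coth\tfrac\omega2\,d\mu=\Var(W)\;,\quad
\int\omega^2d\mu=\av{[W,[H,W]]}\;.
\end{equation}
The Kubo--Mori measure of $i[H,W]$ is $\omega^2d\mu(\omega)$.

\section{Observational entropy in local equilibrium}\label{sec:main}

Consider the torus $(\mathbb Z/L\mathbb Z)^\nu$. Fix traceless Hermitian operators $h^1,\dots,h^{k_0}$ supported in $\{0,\dots,r\}^\nu$, and let $h^\alpha_x$ be their translates. We assume that the \emph{charges} $Q^\alpha=\sum_xh^\alpha_x$ are linearly independent. For large $L$, neither this condition nor the commutativity of the charges depends on $L$.

\begin{definition}[Local equilibrium states]
Fix $b>0$ and put $s=14\nu(\nu+1)$. Let $\F$ be the set of profiles $f:(\mathbb R/\mathbb Z)^\nu\to\mathbb R^{k_0}$ whose Fourier series satisfies $\sum_{p\in\mathbb Z^\nu}(1+|p|)^s|\hat f(p)|\le b$. For $f\in\F$ we set
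\[
Q(f):=\sum_{x,\alpha}f_\alpha(x/L)\,h^\alpha_x\;,\qquad\rho_f:=\rho_{Q(f)}\;.
\]
\end{definition}

Every smooth profile belongs to $\F$ for some $b$. In statements about these states, constants may also depend on the $h^\alpha$.

\begin{framed}
\begin{theorem}[Macroscopicity of local equilibrium]\label{thm:main}
The following holds for all sufficiently large $L$.
\begin{enumerate}
\item[(i)] If the charges commute, there is a coarse-graining $\C$, with at most $\exp(CL^{1/14}\ln L)$ outcomes, such that for every state $\rho$ and every $f\in\F$,
\begin{equation}\label{eq:main}
S_\C(\rho)-S(\rho)\le D(\rho\|\rho_f)+\gamma_L\;,\qquad\gamma_L:=CL^{-1/11}\;.
\end{equation}
\item[(ii)] If they do not all commute, then every coarse-graining $\C$ satisfies
\[
\sup_{f\in\F}\,\big[S_\C(\rho_f)-S(\rho_f)\big]\ge c\;.
\]
This remains true if $\F$ is replaced by any non-empty open set of constant profiles, with $c$ depending on that set.
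\end{enumerate}
\end{theorem}
\end{framed}

\begin{remark}
Only the total charges are required to commute in (i). The densities $h^\alpha_x$ need not commute, and neither need the operators $Q(f)$. With $k_0=1$ the hypothesis is automatic, so (i) covers temperature profiles in every translation-invariant spin Hamiltonian of finite range.
\end{remark}

\begin{remark}
Part (ii) applies as soon as the energy is accompanied by one extensive variable that is not conserved. It also applies to non-Abelian conserved charges. In the Heisenberg model, the energy together with one spin component falls under (i), while the energy together with two components falls under (ii).
\end{remark}

The proof is given in Sections~\ref{sec:proof-i} and~\ref{sec:proof-ii}. We first record what part (i) gives in combination with the recovery inequality.

\begin{corollary}
Assume that the charges commute, let $\C$ be as in Theorem~\ref{thm:main}(i), and let $f\in\F$.
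\begin{enumerate}
\item Retrodiction: every state obeys $D(\rho\|\rho_\cg)\le D(\rho\|\rho_f)+\gamma_L$. In particular, the trace distance between $\rho_f$ and $(\rho_f)_\cg$ is at most $\sqrt{\gamma_L/2}$.
\item Second law: $S_\C(\mathcal E(\rho_f))\ge S_\C(\rho_f)-\gamma_L$ for every unital channel $\mathcal E$. This includes any driven unitary evolution, of any duration.
\item Sufficiency: for every finite ensemble of states $\rho_f$ with $f\in\F$, the mutual information between $f$ and the outcome of $\C$ is within $\gamma_L$ of the Holevo information.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from~\eqref{eq:rec}, \eqref{eq:main} and Pinsker's inequality. For the second, use $S_\C(\mathcal E(\rho_f))\ge S(\mathcal E(\rho_f))\ge S(\rho_f)$. For the third, let the ensemble have weights $w_f$ and average $\bar\rho$. The volume terms cancel in $S_\C(\bar\rho)-\sum_fw_fS_\C(\rho_f)$, so this difference is the mutual information. It is at least $S(\bar\rho)-\sum_fw_fS(\rho_f)-\gamma_L$.
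\end{proof}

Since $\rho\mapsto\rho_\cg$ is a measure-and-prepare channel, the first claim has a direct meaning. An observer who does not know $f$ can measure one copy of $\rho_f$, discard it, and prepare $\Pi_i/V_i$. Up to a vanishing error, no later experiment on the $N$ spins can detect the substitution.

\section{Achievability by two sequential measurements}\label{sec:upper}

We now drop translation invariance. Let $\V$ be a real vector space of Hermitian operators of range $r$, of dimension $k\ge1$. Let $\Theta\subset\V$ be compact and convex, with $|H|_\infty\le b$ for all $H\in\Theta$.

\begin{definition}[Non-commutativity]\label{def:eps}
The non-commutativity of $(\V,\Theta)$ is the least $\epsilon\ge0$ such that
\[
|[W,W']|_1\le\epsilon\,|W|_2|W'|_2\;,\qquad|[H,W]|_2\le\epsilon\,|W|_2
\]
for all $W,W'\in\V$ and $H\in\Theta$.
\end{definition}

By~\eqref{eq:local}, one always has $\epsilon\le C$.

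\begin{framed}
\begin{theorem}[One measurement for a family of Gibbs states]\label{thm:upper}
Let $n=1$, or let $n$ be any positive integer with $n^5\epsilon\le1$. There is a coarse-graining $\C$, with at most $(2Nn)^{Ck}$ outcomes, such that for every state $\rho$ and every $H\in\Theta$,
\begin{equation}\label{eq:upper}
S_\C(\rho)\le\Tr[\rho H]+\ln Z_H+C\,\frac kn\ln(2kn)\;.
\end{equation}
\end{theorem}
\end{framed}

\begin{remark}
The first two terms on the right add up to $S(\rho)+D(\rho\|\rho_H)$. Taking $n=1$, the gap of every $\rho_H$ with $H\in\Theta$ is at most $Ck\ln2k$, whatever the volume and the commutators. In particular, for a bounded set of constant profiles, the lower bound in Theorem~\ref{thm:main}(ii) is of the correct order.
\end{remark}

Choose a basis $A=(A_1,\dots,A_k)$ of $\V$ that is orthonormal for $|\cdot|_2$. We identify $\theta\in\mathbb R^k$ with $H_\theta:=\theta\cdot A$, and write $Z_\theta$ for its partition function. For $x\in\mathbb R^k$ we put $|A-x|^2:=\sum_j(A_j-x_j)^2$. The proof uses two lemmas. The first says that strong convexity survives a perturbation $\Phi$ that may be neither local nor small in norm.

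\begin{lemma}[Convexity under confinement]\label{lem:convex}
There are constants $m,\eta_0\in(0,1]$ with the following property. Let $H,W,A_1,\dots,A_k$ be Hermitian operators of range $r$, with $|H|_\infty\le b$ and $|A_j|_2=1$. Let $\Phi$ be a Hermitian operator such that
\begin{equation}\label{eq:lip}
\|[\Phi,X]\|\le\frac{\eta_0}{k}\sum_j\|[A_j,X]\|\qquad\text{for all operators }X\;.
\end{equation}
Then $\partial_t^2\ln\Tr e^{-H-\Phi-tW}\big|_{t=0}\ge m|W|_2^2$.
\end{lemma}

The proof is in Appendix~\ref{app}. The second lemma provides the weak measurement.

\begin{lemma}[Gentle joint measurement]\label{lem:weak}
With $n$ as in Theorem~\ref{thm:upper}, there are Hermitian operators $K_x$, $x\in\mathbb R^k$, such that $\int K_x^2\,dx=\one$ and, for all $H\in\Theta$,
\begin{equation}\label{eq:weak}
\Big\|\int K_xHK_x\,dx-H\Big\|\le\frac{Ck}{n}\;,\qquad\int K_x|A-x|^2K_x\,dx\le\frac{Ck}{n^4}\;.
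\end{equation}
\end{lemma}

\begin{proof}
In both cases allowed for $n$ we have $n^5\epsilon\le C$. Let $\phi(p)^2$, with $\phi>0$, be the centered Gaussian density on $\mathbb R^k$ with variance $n^4$ in each coordinate. Define
\[
K_x:=(2\pi)^{-k/2}\int e^{ip\cdot x}\,\phi(p)\,e^{-ip\cdot A}\,dp\;.
\]
This is Hermitian because $\phi$ is even. Plancherel's theorem gives
\[
\int K_xXK_x\,dx=\int\phi(p)^2\,e^{ip\cdot A}Xe^{-ip\cdot A}\,dp\;.
\]
The choice $X=\one$ proves the normalization. For $X=H$, expand to second order in $p$. The linear term averages to zero. By~\eqref{eq:local} and Definition~\ref{def:eps}, the remainder is at most $\frac12\|[p\cdot A,[p\cdot A,H]]\|\le C\epsilon|p|^2$. Its average is $C\epsilon kn^4\le Ck/n$.

For the second bound, we first claim that every unit vector $\psi$ satisfies
\begin{equation}\label{eq:groth}
\sum_j\|[p\cdot A,A_j]\psi\|^2\le C\epsilon^2|p|^2\;.
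\end{equation}
Write $i[p\cdot A,A_j]=\sum_P(v_P)_j\,P$ with $v_P\in\mathbb R^k$. Definition~\ref{def:eps} gives $\sum_P|w\cdot v_P|\le\epsilon|p|$ for every unit vector $w$. Hence $\sum_{P,P'}(v_P\cdot v_{P'})\,\sigma_P\sigma'_{P'}\le\epsilon^2|p|^2$ for all signs $\sigma_P,\sigma'_{P'}$. Grothendieck's inequality~\cite{Pisier} says that such a bound grows by at most a factor $2$ when the products of signs are replaced by real inner products of vectors of norm at most one. The left side of~\eqref{eq:groth} equals $\sum_{P,P'}(v_P\cdot v_{P'})\operatorname{Re}\av{P\psi,P'\psi}$, and $\|P\psi\|\le C$, so the claim follows.

By Duhamel's formula, $(x_j-A_j)K_x$ is the Fourier transform of
\[
(i\partial_j-A_j)\big(\phi\,e^{-ip\cdot A}\big)=\big(i\partial_j\phi+\phi\,D_j\big)e^{-ip\cdot A}\;,\qquad
D_j:=-i\int_0^1(1-t)\,e^{-itp\cdot A}[p\cdot A,A_j]\,e^{itp\cdot A}dt\;.
\]
By~\eqref{eq:groth} and Minkowski's inequality, $\sum_j\|D_j\psi\|^2\le C\epsilon^2|p|^2$ for every unit vector. Plancherel's theorem now yields
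\[
\sum_j\int\|(x_j-A_j)K_x\psi\|^2dx\le2\int|\nabla\phi|^2dp+C\epsilon^2kn^4=\frac{k}{2n^4}+C\epsilon^2kn^4\le\frac{Ck}{n^4}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The first measurement.} Measure $\{K_x\}$, and let $\bar x_j$ be the point of $[-\|A_j\|,\|A_j\|]$ nearest to $x_j$. Independently for each $j$, draw $y_j$ uniformly from the $2n$ points of the grid $n^{-2}\mathbb Z$ that lie in $[\bar x_j-\frac1n,\bar x_j+\frac1n)$. Keep only $y$. If $\pi(y|x)$ denotes this classical noise, the instrument is $\A_y(\rho)=\int\pi(y|x)K_x\rho K_x\,dx$. Since $\pi(y|x)\le(2n)^{-k}$,
\begin{equation}\label{eq:flat}
\A_y(\one)\le(2n)^{-k}\,\one\;.
\end{equation}

Define a potential well that matches the noise,
\[
u(t):=n^2\max\{|t|-\tfrac1n,\,0\}\;,\qquad U_y:=\sum_ju(A_j-y_j)\;.
\]
Let $t$ be an eigenvalue of $A_j$, and put $z=|t-\bar x_j|\le|t-x_j|$. Every possible $y_j$ has $|t-y_j|\le z+\frac1n$, so $u(t-y_j)\le n^2z$. Moreover, $u(t-y_j)$ is non-zero for at most $n^2z+1$ of the $2n$ choices. Its average is therefore at most $n^2z(n^2z+1)/2n\le(1+n^4z^2)/n$. Together with~\eqref{eq:weak}, these bounds give, for every state,
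\begin{equation}\label{eq:reading}
\sum_y\Tr\big[\A_y(\rho)\,U_y\big]\le\frac{Ck}{n}\;,\qquad\sum_y\Tr\big[\A_y(\rho)\,|A-y|^2\big]\le\frac{Ck}{n^2}\;.
\end{equation}

\emph{The estimate of the Hamiltonian.} Put $\eta=\eta_0/2k$ and define a soft confining potential,
\[
\Phi_y:=\sum_j\ln\big[1+\eta^2(A_j-y_j)^2\big]\le|A-y|^2\;.
\]
It satisfies~\eqref{eq:lip}, because $\ln(1+z^2)=2\int_0^\infty(1-\cos tz)\,e^{-t}\,dt/t$ and $\|[e^{itA_j},X]\|\le|t|\,\|[A_j,X]\|$. By Lemma~\ref{lem:convex}, the function
\[
g_y(\theta):=\ln\Tr\exp\big[-\theta\cdot(A-y)-\Phi_y\big]
\]
has Hessian at least $m$ on $\Theta$. Let $\vartheta_y$ be its minimizer on $\Theta$. Since $\Theta$ is convex,
\begin{equation}\label{eq:growth}
g_y(\vartheta_y)\le g_y(\theta)-\frac m2|\theta-\vartheta_y|^2\qquad\text{for all }\theta\in\Theta\;.
\end{equation}

\emph{The second measurement.} Put $\lambda=n/m\ge1$. Given $y$, measure
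\[
G_y:=\vartheta_y\cdot(A-y)+U_y+\lambda|A-y|^2
\]
with resolution $1/n$. That is, for $\varepsilon\in n^{-1}\mathbb Z$, apply the spectral projector $E_{y,\varepsilon}$ of $G_y$ onto $[\varepsilon,\varepsilon+\frac1n)$. The coarse-graining $\C$ consists of the maps $\rho\mapsto E_{y,\varepsilon}\A_y(\rho)E_{y,\varepsilon}$. By~\eqref{eq:flat}, its volumes satisfy
\[
V_{y,\varepsilon}=\Tr[E_{y,\varepsilon}\A_y(\one)]\le(2n)^{-k}\Tr E_{y,\varepsilon}\;.
\]
We have $k\le CN$ and $\|A_j\|\le C\sqrt N$, and $|\theta|\le C\sqrt N$ on $\Theta$. Hence $\|G_y\|\le(2Nn)^C$, and there are at most $(2Nn)^{Ck}$ outcomes.

Now fix $\theta\in\Theta$ and write $\Delta_y=\theta-\vartheta_y$. We apply~\eqref{eq:gibbs} with
\begin{equation}\label{eq:score}
\ell_\theta(y,\varepsilon):=\varepsilon+\frac1n+\theta\cdot y-\frac{|\Delta_y|^2}{4\lambda}\;.
\end{equation}
On the range of $E_{y,\varepsilon}$, this number lies between $R_y$ and $R_y+\frac1n$, where
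\[
R_y:=G_y+\theta\cdot y-\frac{|\Delta_y|^2}{4\lambda}=H_\theta+U_y-\Delta_y\cdot(A-y)+\lambda|A-y|^2-\frac{|\Delta_y|^2}{4\lambda}\;.
\]
Completing the square for each $j$ gives $\pm\Delta_y\cdot(A-y)\le\lambda|A-y|^2+|\Delta_y|^2/4\lambda$. Hence
\begin{equation}\label{eq:sandwich}
H_\theta+U_y-\frac{|\Delta_y|^2}{2\lambda}\le R_y\le H_\theta+U_y+2\lambda|A-y|^2\;.
\end{equation}

\emph{The first term of~\eqref{eq:gibbs}.} The upper bound in~\eqref{eq:sandwich}, combined with~\eqref{eq:weak} and~\eqref{eq:reading}, gives
\begin{equation}\label{eq:mean}
\sum_{y,\varepsilon}p_{y,\varepsilon}\,\ell_\theta(y,\varepsilon)\le\frac1n+\sum_y\Tr[\A_y(\rho)R_y]\le\Tr[\rho H_\theta]+\frac{Ck}{n}\;.
\end{equation}

\emph{The second term of~\eqref{eq:gibbs}.} The sum inside the logarithm is at most $(2n)^{-k}\sum_y\Tr e^{-R_y}$. Since $X\mapsto\Tr e^X$ is monotone, we have two estimates:
\begin{align*}
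\Tr e^{-R_y}&\le e^{|\Delta_y|^2/2\lambda}\,\Tr e^{-H_\theta-U_y}\;,\\
\Tr e^{-R_y}&\le e^{|\Delta_y|^2/4\lambda-\theta\cdot y+g_y(\vartheta_y)}\le e^{|\Delta_y|^2(1/2\lambda-m/2)}\,\Tr e^{-H_\theta-\Phi_y}\;.
\end{align*}
The first comes from~\eqref{eq:sandwich}. The second comes from $G_y\ge\vartheta_y\cdot(A-y)+\Phi_y$ and~\eqref{eq:growth}. Take their geometric mean with weights $1-\frac1n$ and $\frac1n$. Because $1/2\lambda=m/2n$, the estimation error $\Delta_y$ cancels. H\"older's inequality then gives
\[
\sum_y\Tr e^{-R_y}\le\Big(\sum_y\Tr e^{-H_\theta-U_y}\Big)^{1-1/n}\Big(\sum_y\Tr e^{-H_\theta-\Phi_y}\Big)^{1/n}.
\]

Both sums can be bounded one coordinate at a time. For Hermitian $X$ and a real function $v$, the Golden--Thompson inequality gives
\[
\sum_{y_j}\Tr e^{X-v(A_j-y_j)}\le\Tr\Big[e^X\sum_{y_j}e^{-v(A_j-y_j)}\Big]\le\Tr e^X\;\sup_t\sum_{y_j}e^{-v(t-y_j)}\;.
\]
If $e^{-v}$ is unimodal with maximum one, the supremum is at most $1+n^2\int e^{-v}$. This equals $2n+3$ for $v=u$, and $1+\pi n^2/\eta$ for $v(t)=\ln(1+\eta^2t^2)$. After $k$ such steps we obtain
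\begin{equation}\label{eq:kraft}
\ln\sum_{y,\varepsilon}V_{y,\varepsilon}\,e^{-\ell_\theta(y,\varepsilon)}\le\ln Z_\theta+k\ln\Big(1+\frac3{2n}\Big)+\frac kn\ln\Big(1+\frac{\pi n^2}{\eta}\Big)\le\ln Z_\theta+C\,\frac kn\ln(2kn)\;.
\end{equation}
Adding~\eqref{eq:mean} and~\eqref{eq:kraft} proves the theorem.
\end{proof}

\subsection{Commuting charges}\label{sec:proof-i}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $p_*=L^{1/(14\nu)}$, and call a profile \emph{slow} if it contains only frequencies $|p|\le p_*$. Let $\V$ consist of all $Q(f)$ with $f$ slow, and $\Theta$ of all $Q(f)$ with $f\in\F$ slow. Then $k\le CL^{1/14}$, and $|H|_\infty\le C$ on $\Theta$. We show that
\begin{equation}\label{eq:slow}
\epsilon\le Cp_*/L\le CL^{-13/14}\;.
\end{equation}

Write $f_x=f(x/L)$ and $\|f\|_2^2=\sum_x|f_x|^2$. For slow $f$ and $|z|\le2r$, Parseval's identity gives
\begin{equation}\label{eq:grad}
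\Big(\sum_x|f_{x+z}-f_x|^2\Big)^{1/2}\le C\,\frac{p_*}{L}\,\|f\|_2\;.
\end{equation}
Now $|Q(f)|_2^2=\sum f_{\alpha,x}f_{\beta,x+z}\ntr(h^\alpha_0h^\beta_z)$, where only $|z|\le r$ contributes. By~\eqref{eq:grad}, replacing $f_{\beta,x+z}$ with $f_{\beta,x}$ changes this by at most $C(p_*/L)\|f\|_2^2$. The matrix $\sum_z\ntr(h^\alpha_0h^\beta_z)=\ntr(Q^\alpha Q^\beta)/N$ is positive definite and independent of $L$. Hence $|Q(f)|_2\ge c\|f\|_2$ for slow $f$ and large $L$.

Next expand $[h^\alpha_x,h^\beta_y]=\sum_Pc^{\alpha\beta}_P(x,y)\,P$, and choose a site $z_P$ in the support of each string. The coefficients are bounded, and they vanish unless $x$ and $y$ are within distance $2r$ of $z_P$. Commutativity of the charges means that $\sum_{x,y}c_P^{\alpha\beta}(x,y)=0$. The coefficient of $P$ in $[Q(f),Q(g)]$ can therefore be written as
\[
\sum_{\alpha,\beta,x,y}c^{\alpha\beta}_P(x,y)\Big[(f_{\alpha,x}-f_{\alpha,z_P})\,g_{\beta,y}+f_{\alpha,z_P}\,(g_{\beta,y}-g_{\beta,z_P})\Big]\;.
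\]
For slow $f,g$, the Cauchy--Schwarz inequality and~\eqref{eq:grad} give $|[Q(f),Q(g)]|_1\le C(p_*/L)\|f\|_2\|g\|_2$. If also $f\in\F$, then $|f_x|\le C$ and $|f_x-f_{z_P}|\le C/L$, so $|[Q(f),Q(g)]|_2\le C(p_*/L)\|g\|_2$. This proves~\eqref{eq:slow}.

For large $L$ we may thus take $n=\lfloor L^{1/6}\rfloor$ in Theorem~\ref{thm:upper}. The error term is at most $CL^{1/14-1/6}\ln L\le CL^{-1/11}$, and the number of outcomes is as claimed. Finally, let $f\in\F$ be arbitrary and let $f'$ be its truncation to $|p|\le p_*$. Then $f'\in\F$ and
\[
\|Q(f)-Q(f')\|\le CL^\nu p_*^{-s}=C/L\;.
\]
Replacing $H=Q(f')$ by $Q(f)$ changes $\Tr[\rho H]+\ln Z_H$ by at most twice this amount, which gives~\eqref{eq:main}.
\end{proof}

\section{Observational entropy and non-commuting observables}\label{sec:lower}

The recovery inequality also yields a converse. A small gap forces two distances between quantum states to nearly agree, while a large commutator keeps them apart.

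\begin{framed}
\begin{theorem}[Converse bound]\label{thm:lower}
Let $H,W$ be Hermitian operators of range $r$, with $|W|_2=1$. Let $t_*\ge1$ and $a>0$. Suppose that $|H+tW|_\infty\le b$ for $|t|\le t_*$, and that $\|W\|\le at_*$. Then every coarse-graining $\C$ satisfies
\[
\max_{|t|\le t_*}\big[S_\C(\rho_{H+tW})-S(\rho_{H+tW})\big]\ge c\,|[H,W]|_2^8\;,
\]
where $c$ depends also on $a$.
\end{theorem}
\end{framed}

\begin{remark}
For an extensive observable normalized by $|W|_2=1$, the norm $\|W\|$ is of order $\sqrt N$. The condition $\|W\|\le at_*$ then says that the conjugate field varies over an interval of fixed length.
\end{remark}

\begin{proof}
Write $\rho_t=\rho_{H+tW}$ and $J=i[H,W]$, and let $\gamma$ be the maximum in the statement. We may assume $J\ne0$. Constants in this proof may depend on $a$.

\emph{Two distances.} Consider the Hellinger and Bures distances
\[
d_{\rm H}(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_\HS\;,\qquad d_{\rm B}(\rho,\sigma)=\big(2-2\Tr|\sqrt\rho\sqrt\sigma|\big)^{1/2}\;.
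\]
Both are metrics that contract under channels, they agree on commuting states, and $d_{\rm H}^2\le D$ (see, e.g.,~\cite{Petz}). The map $\rho\mapsto\rho_\cg$ factors through a classical register, so $d_{\rm H}(\rho_\cg,\sigma_\cg)\le d_{\rm B}(\rho,\sigma)$. By~\eqref{eq:rec} and the triangle inequality,
\begin{equation}\label{eq:HB}
d_{\rm H}(\rho_t,\rho_{t'})-d_{\rm B}(\rho_t,\rho_{t'})\le2\sqrt\gamma\qquad\text{for }|t|,|t'|\le t_*\;.
\end{equation}

\emph{A regular interval.} The function $\varphi(t)=\ln Z_{H+tW}$ is convex, and $|\varphi'|\le at_*$. The interval $[-t_*,t_*]$ contains at least $t_*/2$ non-overlapping intervals of length $2$. On one of them, $\varphi'$ increases by at most $4a$. Shift the parameter so that this interval is $[-1,1]$, which does not change $J$. Adding scalars to $H$ and $W$, we may also arrange that $\varphi(0)=\varphi'(0)=0$. Then $0\le\varphi\le4a$ on $[-1,1]$.

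The function $\zeta(z)=e^{-(H+zW)/2}$ is entire. Every matrix satisfies $\|e^X\|_\HS\le\|e^{(X+X^\dag)/2}\|_\HS$ \cite[Theorem IX.3.1]{Bhatia}, so $\|\zeta(z)\|_\HS^2\le e^{\varphi(\operatorname{Re}z)}\le e^{4a}$ for $|z|\le1$. Cauchy's estimates bound $\zeta'$ and $\zeta''$ on $[-\frac12,\frac12]$, where also $\|\zeta\|_\HS\ge1$. Thus $\xi_t:=\sqrt{\rho_t}=\zeta(t)/\|\zeta(t)\|_\HS$ satisfies
\begin{equation}\label{eq:smooth}
\|\xi_t'\|_\HS+\|\xi_t''\|_\HS\le C\qquad\text{for }|t|\le\tfrac12\;.
\end{equation}

\emph{Two speeds.} Fix such a $t$, and let $\mu$ be the Kubo--Mori measure of $W$ in $\rho_t$. In the eigenbasis of $\rho_t$, the derivative has entries $\rho'_{ij}=-\bar W_{ij}(\rho_i-\rho_j)/(\ln\rho_i-\ln\rho_j)$. The Hellinger speed $v_{\rm H}=\|\xi_t'\|_\HS$ and the Bures speed $v_{\rm B}$~\cite{Hubner} are given by
\[
v_{\rm H}^2=\sum_{i,j}\frac{|\rho'_{ij}|^2}{(\sqrt{\rho_i}+\sqrt{\rho_j})^2}=\int\frac{\tanh(\omega/4)}{\omega}\,d\mu\;,\qquad
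v_{\rm B}^2=\sum_{i,j}\frac{|\rho'_{ij}|^2}{2(\rho_i+\rho_j)}=\int\frac{\tanh(\omega/2)}{2\omega}\,d\mu\;.
\]
The difference of the two integrands is at least $\tanh^3(\omega/4)/2\omega\ge0$.

Since $J=i[H+tW,W]$, its Kubo--Mori measure is $\omega^2d\mu$. Lemma~\ref{lem:convex}, with $\Phi=0$ and range $2r$, gives $\int\omega^2d\mu\ge c|J|_2^2$. Equations~\eqref{eq:KM} and~\eqref{eq:local} give $\int\omega^4d\mu\le C|J|_2^2$. By Markov's inequality, at least half of $\int\omega^2d\mu$ comes from $|\omega|\le C$, where $\tanh^3(\omega/4)/2\omega\ge c\omega^2$. Hence $v_{\rm H}^2-v_{\rm B}^2\ge c|J|_2^2$. Since $v_{\rm B}\le v_{\rm H}\le C$, also $v_{\rm H}-v_{\rm B}\ge c|J|_2^2$.

For $0<t\le\frac12$, the bound~\eqref{eq:smooth} now implies
\[
d_{\rm H}(\rho_0,\rho_t)\ge t\,v_{\rm H}(0)-Ct^2\;,\qquad
d_{\rm B}(\rho_0,\rho_t)\le\int_0^tv_{\rm B}\le t\,v_{\rm H}(0)-c|J|_2^2\,t+Ct^2\;.
\]
Take $t$ to be a small constant times $|J|_2^2$, which is allowed because $|J|_2\le C$. Then~\eqref{eq:HB} gives $2\sqrt\gamma\ge c|J|_2^4$.
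\end{proof}

\subsection{Non-commuting charges}\label{sec:proof-ii}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $X$ is the sum of the translates of a fixed traceless local operator, then $|X|_2^2/N$ is independent of $L$ for large $L$. This applies to linear combinations of the charges and to their commutators. The constant profiles $f$ for which $Q(f)$ commutes with every charge form a proper subspace of $\mathbb R^{k_0}$. The given open set therefore contains an $f$ with $[Q(f),Q^\alpha]\ne0$ for some $\alpha$.

Take $H=Q(f)$ and $W=Q^\alpha/|Q^\alpha|_2$. Then $|[H,W]|_2$ is a positive number independent of $L$, and $\|W\|\le C\sqrt N$. The profile of $H+tW$ stays in the open set for $|t|\le t_*=c\sqrt N$. Theorem~\ref{thm:lower} thus applies with $a$ independent of $L$. Since $\F$ contains an open set of constant profiles, the proof is complete.
\end{proof}

\section{Interpretation as thermodynamic entropy}\label{sec:thermo}

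So far we have bounded $S_\C$ from above. For it to serve as a non-equilibrium entropy, it should also assign to an arbitrary state, even a pure one, the thermodynamic entropy of the macroscopic values observed. In the setting of Section~\ref{sec:upper}, the outcome $y$ is a reading of $A$, with the accuracy given in~\eqref{eq:reading}. Its thermodynamic entropy is the Legendre transform over the allowed parameters,
\[
\Sth(y):=\min_{\theta\in\Theta}\big[\theta\cdot y+\ln Z_\theta\big]\;.
\]
If $y$ is the vector of expectation values of $A$ in a state $\rho_H$ with $H\in\Theta$, then $\Sth(y)=S(\rho_H)$.

Some outcomes of $\C$ might have unusually small volumes. A small rate of dark counts removes this possibility.

\begin{framed}
\begin{theorem}[Boltzmann's formula]\label{thm:boltz}
In Theorem~\ref{thm:upper}, assume that $0\in\Theta$. One can modify $\C$ by reporting, with probability at most $1/n$, a random outcome that is independent of the state, in such a way that~\eqref{eq:upper} still holds and every state $\rho$ satisfies
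\[
\Big|S_\C(\rho)-\sum_yp_y\,\Sth(y)\Big|\le C\Big[\frac Nn+k\ln(2Nn)\Big]\;.
\]
Here $p_y$ is the probability of the reading $y$.
\end{theorem}
\end{framed}

\begin{remark}
The bound is informative when $n$ is large. For commuting charges, with the choices of Section~\ref{sec:proof-i}, the right-hand side is $O(L^{\nu-1/6})=o(N)$, and Theorem~\ref{thm:main}(i) holds for the modified coarse-graining. One observational entropy then has both properties. On every state it equals the mean thermodynamic entropy of the observed profile to leading order. On local equilibrium states it equals the von Neumann entropy up to $o(1)$.
\end{remark}

\begin{proof}
Let $M$ be the number of outcomes $i=(y,\varepsilon)$. With $\ell_\theta$ as in~\eqref{eq:score}, define
\[
s_i:=\min_{\theta\in\Theta}\big[\ell_\theta(i)+\ln Z_\theta\big]\;.
\]
Choose $\delta=(2Nn)^{-C}$ so small that $\delta(1+|\ell_\theta(i)|)\le1/n$ for all $i$ and $\theta$. Set
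\[
\delta_i:=\frac\delta M\min\{1,e^{s_i}/d\}\;,\qquad\Pi_i':=\Big(1-\sum_j\delta_j\Big)\Pi_i+\delta_i\one\;.
\]
The new volumes satisfy
\[
\frac\delta M\min\{d,e^{s_i}\}\le V_i'\le V_i+\frac\delta M\,e^{s_i}\;.
\]
The left side of~\eqref{eq:mean} changes by at most $2/n$, and the sum in~\eqref{eq:kraft} grows by at most $\delta Z_\theta$. So both bounds remain valid with larger constants, and hence so does~\eqref{eq:upper}. From now on, $p_i$ denotes the new probabilities.

Since $|\theta|^2\le CN$ on $\Theta$ and $\lambda\ge n$, we have $|s_i-\Sth(y)-\varepsilon|\le CN/n$. Completing the square gives $G_y\ge-|\vartheta_y|^2/4\lambda$, so $\varepsilon\ge-CN/n$. Also $\Sth\le\ln d$, because $0\in\Theta$. It follows that
\[
\ln V_i'\ge\Sth(y)-CN/n-\ln(M/\delta)\;.
\]
In the other direction, keeping one term in~\eqref{eq:kraft} gives $\ln V_i'\le s_i+Ck\ln(2Nn)$. Moreover, \eqref{eq:mean} with $\theta=0$ gives $\sum_ip_i\,\varepsilon\le CN/n$. Thus $\sum_ip_i\ln V_i'$ equals $\sum_yp_y\Sth(y)$ within the stated error. The observational entropy differs from $\sum_ip_i\ln V_i'$ by a Shannon entropy, which lies between $0$ and $\ln M\le Ck\ln(2Nn)$.
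\end{proof}

\section{Conclusion}

We have determined when the smooth local equilibrium states of a finite-range, translation-invariant spin system become macroscopic for a single observer. This happens if and only if the total charges commute. In that case the recovery inequality of~\cite{BSS} controls the whole many-body state, and the assumption of a macroscopic initial state, on which the observational second law rests, holds with an error that vanishes as $L\to\infty$. For non-commuting charges with uniform bounded fields, the least achievable worst-case gap stays between two positive constants.

The results have definite limits. The constants depend on the bound $b$, so zero temperature is not covered. We have not optimized the exponents or the smoothness $s$. The measurement is collective, and we do not claim that $\vartheta_y$ can be computed efficiently. The second law obtained here compares a later time with a local equilibrium initial time. Monotonicity between two later times would need dynamical information, such as the propagation of local equilibrium, which we have not used.

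\begin{thebibliography}{99}\small
\bibitem{vN29} J. von Neumann, Proof of the ergodic theorem and the H-theorem in quantum mechanics (1929), English translation in Eur. Phys. J. H 35, 201 (2010).
\bibitem{vN55} J. von Neumann, \emph{Mathematical Foundations of Quantum Mechanics} (Princeton, 1955), Section V.4.
\bibitem{vK} N. G. van Kampen, Quantum statistics of irreversible processes, Physica 20, 603 (1954).
\bibitem{GH} M. Gell-Mann and J. B. Hartle, Classical equations for quantum systems, Phys. Rev. D 47, 3345 (1993).
\bibitem{Hal} J. J. Halliwell, Decoherent histories and hydrodynamic equations, Phys. Rev. D 58, 105015 (1998).
\bibitem{SDA} D. \v{S}afr\'anek, J. M. Deutsch and A. Aguirre, Quantum coarse-grained entropy and thermalization in closed systems, Phys. Rev. A 99, 012103 (2019).
\bibitem{SW} P. Strasberg and A. Winter, First and second law of quantum thermodynamics: a consistent derivation based on a microscopic definition of entropy, PRX Quantum 2, 030202 (2021).
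\bibitem{BSS} F. Buscemi, J. Schindler and D. \v{S}afr\'anek, Observational entropy, coarse-grained states, and the Petz recovery map: information-theoretic properties and bounds, arXiv:2209.03803.
\bibitem{NKWB} T. Nagasawa, K. Kato, E. Wakakuwa and F. Buscemi, On the generic increase of observational entropy in isolated systems, arXiv:2404.11985.
\bibitem{NWKB} T. Nagasawa, E. Wakakuwa, K. Kato and F. Buscemi, Macroscopicity and observational deficit in states, operations, and correlations, arXiv:2504.12738.
\bibitem{Ogata} Y. Ogata, Approximating macroscopic observables in quantum spin systems with commuting matrices, J. Funct. Anal. 264, 2005 (2013).
\bibitem{DMN} W. De Roeck, C. Maes and K. Neto\v{c}n\'y, Quantum macrostates, equivalence of ensembles and an H-theorem, arXiv:math-ph/0601027.
\bibitem{YFOW} N. Yunger Halpern, P. Faist, J. Oppenheim and A. Winter, Microcanonical and resource-theoretic derivations of the thermal state of a quantum system with noncommuting charges, Nat. Commun. 7, 12051 (2016).
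\bibitem{CYHS} Y. Chiba, Y. Yoneta, R. Hamazaki and A. Shimizu, Second law of thermodynamics in closed quantum many-body systems, arXiv:2602.06657.
\bibitem{GVV} D. Goderis, A. Verbeure and P. Vets, Non-commutative central limits, Probab. Theory Relat. Fields 82, 527 (1989).
\bibitem{SSGWJ} J. Schindler, P. Strasberg, N. Galke, A. Winter and M. G. Jabbour, Unification of observational entropy with maximum entropy principles, arXiv:2503.15612.
\bibitem{Hayashi} M. Hayashi, Universal approximation of multi-copy states and universal quantum lossless data compression, Commun. Math. Phys. 293, 171 (2010).
\bibitem{AK} E. Arthurs and J. L. Kelly, On the simultaneous measurement of a pair of conjugate observables, Bell Syst. Tech. J. 44, 725 (1965).
\bibitem{BHL} C. H. Bennett, A. W. Harrow and S. Lloyd, Universal quantum data compression via nondestructive tomography, Phys. Rev. A 73, 032336 (2006).
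\bibitem{Heth} J. H. Hetherington, Solid $^3$He magnetism in the classical approximation, J. Low Temp. Phys. 66, 145 (1987).
\bibitem{Yoneta} Y. Yoneta, Statistical ensembles for phase coexistence states specified by noncommutative additive observables, J. Stat. Mech. (2023) 093104.
\bibitem{JW} Z. Ji and W. Wang, Volume-independent strong convexity of quantum log-partition functions, arXiv:2612.44463.
\bibitem{AAKS} A. Anshu, S. Arunachalam, T. Kuwahara and M. Soleimanifar, Sample-efficient learning of quantum many-body systems, arXiv:2004.07266.
\bibitem{Pisier} G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. 49, 237 (2012).
\bibitem{Petz} D. Petz, \emph{Quantum Information Theory and Quantum Statistics} (Springer, 2008).
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, 1997).
\bibitem{Hubner} M. H\"ubner, Explicit computation of the Bures distance for density matrices, Phys. Lett. A 163, 239 (1992).
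\bibitem{FB} H. Falk and L. W. Bruch, Susceptibility and fluctuation, Phys. Rev. 180, 442 (1969).
\bibitem{LR} E. H. Lieb and D. W. Robinson, The finite group velocity of quantum spin systems, Commun. Math. Phys. 28, 251 (1972).
\bibitem{NSY} B. Nachtergaele, R. Sims and A. Young, Quasi-locality bounds for quantum lattice systems. I, J. Math. Phys. 60, 061101 (2019).
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:convex}}\label{app}

For $\Phi=0$ the lemma is the theorem of Ji and Wang~\cite{JW}. The proof below has the same ingredients as theirs: commutators with filtered local operators, an integration by parts in the Gibbs state, and a comparison of Falk--Bruch type~\cite{FB}. The additional point is that $H+\Phi$ is not local. We therefore filter with the dynamics of $H$ alone, and show that the resulting errors are square summable over the lattice.

Normalize $|W|_2=1$. Let $H'=H+\Phi$, and let $\av\cdot$ be the expectation in $\rho_{H'}$. The constants below are uniform in $\eta_0\le1$. The index $a$ runs over pairs consisting of a site and a non-identity basis element, and $Y_a$ is the corresponding one-site operator.

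\paragraph{Quasi-locality.} For a site $x$ and $\kappa>0$, let $\|X\|_{x,\kappa}$ be the infimum of $\sum_{R\ge0}e^{\kappa R}\|X_R\|$ over all decompositions $X=\sum_RX_R$, with $X_R$ supported within distance $R$ of $x$. This norm dominates $\|X\|$, is submultiplicative, and is invariant under taking adjoints. We write $\|\cdot\|_{a,\kappa}$ for the norm at the site of $a$. Only $\kappa\in\{1,3,9\}$ will be needed.

Pieces of radii $R$ and $R'$ around $x$ and $z$ commute unless $\operatorname{dist}(x,z)\le R+R'$. In that case their commutator is supported within distance $2R+R'$ of $z$. Hence
\[
\|[X,X']\|_{z,\kappa}\le2e^{-\kappa\operatorname{dist}(x,z)}\,\|X\|_{x,3\kappa}\,\|X'\|_{z,3\kappa}\;.
\]
The kernel $e^{-\kappa\operatorname{dist}(x,z)}$ is symmetric with bounded row sums, so it is bounded on $\ell^2$. For $G=\sum_aG_a$ and any operators $T_a$, it follows that
\begin{equation}\label{eq:schur}
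\sum_a\|[G,T_a]\|_{a,\kappa}^2\le C\sum_a\|G_a\|_{a,3\kappa}^2\;\max_a\|T_a\|_{a,3\kappa}^2\;,\qquad
\|[G,G^\dag]\|\le C\sum_a\|G_a\|_{a,3}^2\;.
\end{equation}
Both $W$ and each $A_j$ have decompositions with $\sum_a\|G_a\|_{a,9}^2\le C$.

Let $\tau_t(X)=e^{itH}Xe^{-itH}$, and let $X$ be supported within distance $r$ of $x$. For finite-range interactions, the Lieb--Robinson bound~\cite{LR,NSY} says that, for each fixed $\kappa$, the operator $\tau_t(X)$ lies within $Ce^{C|t|-\kappa R}\|X\|$ of one supported within distance $R$ of $x$. Taking $\kappa=10$ and telescoping gives $\|\tau_t(X)\|_{x,9}\le Ce^{C|t|}\|X\|$. Applying this to $Y_a$ and to $[H,Y_a]$, we obtain
\begin{equation}\label{eq:LR}
\|\tau_t(Y_a)\|_{a,9}\le Ce^{C|t|}\;,\qquad\|\tau_t(Y_a)-Y_a\|_{a,9}\le C|t|e^{C|t|}\;.
\end{equation}

\paragraph{Local faithfulness.} Fix a ball of radius $r$. By~\eqref{eq:lip}, every unitary $U$ on the ball satisfies $\|[H',U]\|\le C$. Let $H''$ be the Haar average of $UH'U^\dag$ over these unitaries. Then $\|H'-H''\|\le C$, so $D(\rho_{H''}\|\rho_{H'})\le2\|H'-H''\|\le C$. The marginal of $\rho_{H''}$ on the ball is maximally mixed, and the ball has bounded Hilbert space dimension. By monotonicity of $D$, every eigenvalue of the marginal of $\rho_{H'}$ is therefore at least $c$. Since $[W,Y_a]$ is supported in such a ball,
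\begin{equation}\label{eq:faith}
\sum_a\av{[W,Y_a]^\dag[W,Y_a]}\ge c\sum_a\ntr\big([W,Y_a]^\dag[W,Y_a]\big)=2cq^2\sum_P|\operatorname{supp}P|\,w_P^2\ge c\;.
\end{equation}
The equality holds because the sum of $YXY$ over the full basis at one site is $q^2$ times the normalized partial trace of $X$ at that site.

\paragraph{Filtering.} For $0<\delta\le1$, let $g(t)=(2\pi\delta^2)^{-1/2}e^{-t^2/2\delta^2}$, and define
\[
\tilde Y_a:=\int g(t)\,\tau_t(Y_a)\,dt\;,\qquad\hat Y_a:=\int g(t+i)\,\tau_t(Y_a)\,dt\;,\qquad X_a:=[W,\tilde Y_a]^\dag\;.
\]
By~\eqref{eq:schur} and~\eqref{eq:LR}, $\sum_a\|[W,\tilde Y_a-Y_a]\|^2\le C\delta^2$. In view of~\eqref{eq:faith}, we can fix a small constant $\delta$ such that
\begin{equation}\label{eq:coercive}
\sum_a\av{X_a[W,\tilde Y_a]}\ge c_0
\end{equation}
for a constant $c_0>0$. With $\delta$ fixed, $\|\tilde Y_a\|_{a,9}$ and $\|\hat Y_a\|_{a,9}$ are bounded, and~\eqref{eq:schur} gives $\sum_a\|X_a\|_{a,3}^2\le C$. Set
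\[
B_a:=\hat Y_aX_a-X_a\tilde Y_a\;,\qquad B:=\sum_aB_a\;.
\]
Then also $\sum_a\|B_a\|_{a,3}^2\le C$.

\paragraph{Integration by parts.} Let $\tau_t'$ be the dynamics of $H'$. Replacing $\tau_t$ by $\tau_t'$ in the definitions of $\tilde Y_a$ and $\hat Y_a$ produces operators $\tilde Y_a+E_a$ and $\hat Y_a+E_a'$. We have
\[
\tau_t'(Y_a)-\tau_t(Y_a)=\int_0^t\tau'_{t-t'}\big(i[\Phi,\tau_{t'}(Y_a)]\big)\,dt'\;.
\]
By~\eqref{eq:lip}, \eqref{eq:schur}, \eqref{eq:LR} and Minkowski's inequality, $\big(\sum_a\|[\Phi,\tau_{t}(Y_a)]\|^2\big)^{1/2}\le C\eta_0e^{C|t|}$. Integrating against the Gaussian filters gives
\begin{equation}\label{eq:errors}
\sum_a\big(\|E_a\|^2+\|E_a'\|^2\big)\le C\eta_0^2\;.
\end{equation}

A shift of the integration contour shows that $e^{H'}(\tilde Y_a+E_a)e^{-H'}=\hat Y_a+E_a'$. By cyclicity of the trace, $\av{X(\tilde Y_a+E_a)}=\av{(\hat Y_a+E_a')X}$ for every $X$. Taking $X=X_aG$ and rearranging,
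\[
\av{X_a[G,\tilde Y_a]}=\av{B_aG}+\av{E_a'X_aG}-\av{GX_aE_a}-\av{[X_a,G]E_a}\;.
\]
Let $G$ be either $B^\dag$ or $W-\av W$. In both cases~\eqref{eq:schur} bounds $\sum_a\|[G,X_a]\|^2$ and $\sum_a\|[G,\tilde Y_a]\|^2$ by a constant. Sum over $a$, and use~\eqref{eq:errors} with the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:ibp}
\Big|\sum_a\av{X_a[G,\tilde Y_a]}-\av{BG}\Big|\le C\eta_0\Big(1+\av{G^\dag G}^{1/2}+\av{GG^\dag}^{1/2}\Big)\;.
\end{equation}

First take $G=B^\dag$. The sum on the left of~\eqref{eq:ibp} is bounded by a constant, and $\|[B,B^\dag]\|\le C$ by~\eqref{eq:schur}. Thus $\av{BB^\dag}\le C+C\av{BB^\dag}^{1/2}$, so $\av{BB^\dag}\le C$.

Next take $G=W-\av W$. Then $|\av{BG}|\le C\Var(W)^{1/2}$, and~\eqref{eq:coercive} with~\eqref{eq:ibp} gives
\[
c_0\le C\eta_0+C\Var(W)^{1/2}\;.
\]
Fix $\eta_0$ so that $C\eta_0\le c_0/2$. We conclude that $\Var(W)\ge c$.

\paragraph{From the variance to the Hessian.} By~\eqref{eq:local} and~\eqref{eq:lip}, both $\|[W,[H,W]]\|$ and $\|[\Phi,W]\|$ are bounded by a constant. Centering $W$ in the outer commutator and using the Cauchy--Schwarz inequality,
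\[
\av{[W,[H',W]]}\le C+2\,\|[\Phi,W]\|\Var(W)^{1/2}\le C\Var(W)\;,
\]
where the last step uses $\Var(W)\ge c$. Let $\chi$ be the total mass of the Kubo--Mori measure of $W$ in $\rho_{H'}$. Since $\frac\omega2\coth\frac\omega2\le1+\frac{|\omega|}2$, the identities~\eqref{eq:KM} give
\[
\Var(W)\le\chi+\tfrac12\sqrt{\chi\,\av{[W,[H',W]]}}\le\chi+C\sqrt{\chi\Var(W)}\;.
\]
Hence $\chi\ge c\Var(W)\ge m$ for a constant $m\in(0,1]$. By~\eqref{eq:KM}, $\chi$ is the second derivative in the statement of the lemma. \qed

\end{document}
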